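\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proofof}[1]{\par\medskip\noindent{\bf Proof of #1: \ }}{\hfill$\Box$\par\medskip}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\prof}{prof}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\mmc}{mmc}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\HH}{\textsc{HeavyHitters}}
\newcommand{\Run}{\mathrm{Run}}
\newcommand{\eps}{\epsilon}

\title{Heavy Hitters Are Complete for Symmetric\\ Search and Promise Problems on Sliding Windows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

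\begin{abstract}
Braverman, Wei and Zhou showed that a single sliding window sketch, which finds approximate heavy hitters in random substreams, estimates a whole class of symmetric norms. We prove that, up to a polynomial in the space, this sketch is as powerful as \emph{any} sliding window algorithm for \emph{any} problem about the frequency vector that is unaffected by renaming items. If such a problem has an $S$-bit algorithm on windows of length $W$ that occupy at most half of a universe of size $n$, then it can be solved from the sketch with $\poly(S,\log nW)$ bits. The problem may be chosen after the stream ends, may carry an arbitrary promise, and may ask for items to be reported. We assume no monotonicity, continuity or additivity, and the accuracy of the answer is not relaxed. Earlier universal sketches for sliding windows covered symmetric norms and monotone frequency sums.

As consequences, we characterize the space complexity of every symmetric estimation problem, up to a polynomial, by a combinatorial parameter. We also show that every symmetric problem that is tractable on sliding windows has a small linear sketch, while the converse fails. The proof shows that an algorithm cannot tell how the oldest part of its window was cut, and uses that part to cancel the side effects of set disjointness instances exactly.
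\end{abstract}

\section{Introduction}
Many questions about a data stream do not depend on the names of its items. Frequency moments, entropy and the number of distinct items are of this kind. So are the median frequency, the list of the $k$ most frequent items, and the task of finding an item that occurs exactly once. The following definition includes all of them.

\begin{definition}[Symmetric problem]
The \emph{profile} $\prof(f)$ of $f\in\mathbb{Z}_{\ge0}^n$ is the multiset of its nonzero entries. A \emph{symmetric problem} consists of a set of \emph{admissible} profiles and a set $\mathcal{V}$ of tuples. An output $(a;i_1,\ldots,i_q)$, where $a$ is an arbitrary answer and $q\ge0$, is \emph{valid} for $f$ if $i_1,\ldots,i_q$ are distinct items in the support of $f$ and
\[(\prof(f),a,f_{i_1},\ldots,f_{i_q})\in\mathcal{V}.\]
The problem \emph{reports at most $Q$ items} if $q\le Q$ throughout $\mathcal{V}$.
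\end{definition}

Alon, Matias and Szegedy~\cite{AMS99} asked which functions of the frequencies can be estimated in small space. Nelson~\cite[Problem 30]{Sub} asked which families of functions admit a \emph{universal} sketch, one that serves all members of the family. Both questions have been studied one family at a time, notably for sums $\sum_iG(f_i)$~\cite{BO10,BOR15,BCWY16} and for symmetric norms~\cite{BBCKY17}.

\paragraph{Sliding window model.}
In the model of Datar, Gionis, Indyk and Motwani~\cite{DGIM02}, an update expires once $W$ newer ones have arrived. Braverman, Wei and Zhou~\cite{BWZ21} gave a universal sketch for symmetric norms in this model. It subsamples the universe at geometric rates and finds the $L_2$ heavy hitters of each substream, together with accurate frequencies. With $\mmc(\ell)^2\poly(\frac1\eps,\log n)$ bits, where $\mmc$ is the maximum modulus of concentration, it gives a $(1+\eps)$-approximation to the norm $\ell$. We ask whether there is any symmetric problem for which a sliding window algorithm can do substantially better than this sketch.

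\paragraph{Problem statement.}
A stream is a sequence of items from $[n]$, and $f_i$ is the number of occurrences of $i$ among the last $W$ updates. Throughout the paper, admissible profiles sum to $W$ and have \emph{at most $n/2$ entries}. The second condition is automatic if $n\ge2W$, and otherwise amounts to posing the problem over a universe twice as large. An algorithm solves a problem with probability $p$ if, on every fixed stream whose final window has an admissible profile, its output is valid with probability at least $p$. The algorithms that we compete against may use unbounded computation, and have free access to a random string and to the current time. We write $L=\lceil\log_2(4nW)\rceil$.

\subsection{Our Results}
Our main theorem says that no such problem exists.

\begin{theorem}
\label{thm:main}
Given a space parameter $S\ge L$ and $\gamma\in(0,1)$, there is a sliding window sketch of $\poly(S,\frac1\gamma)$ bits with the following property. Let $\Pi$ be any symmetric problem that reports at most $S$ items and is solved with probability $p$ by some $S$-bit sliding window algorithm. Then a valid output for $\Pi$ can be computed from the sketch with probability at least $p-\gamma$.
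\end{theorem}

The sketch is that of~\cite{BWZ21} with other parameters. Figure~\ref{fig:results} compares its scope with earlier work.

\begin{figure}[!htb]
\centering
\begin{tabular}{|l|l|l|}\hline
Family of problems & Model & Reference\\\hline\hline
Sums $\sum_iG(f_i)$, $G$ nondecreasing & streaming & \cite{BO10}\\\hline
Sums $\sum_iG(f_i)$, $G$ not nearly periodic & streaming & \cite{BCWY16}\\\hline
Symmetric norms & streaming & \cite{BBCKY17}\\\hline
Sums $\sum_iG(f_i)$, $G$ nondecreasing & sliding window & \cite{BOR15}\\\hline
Symmetric norms & sliding window & \cite{BWZ21}\\\hline
All symmetric problems & sliding window & Theorem~\ref{thm:main}\\\hline
\end{tabular}
\caption{Families with a characterization of tractability or a universal sketch.}
\label{fig:results}
\end{figure}

The proof identifies what a small-space algorithm can know about its window. For a nonnegative vector $x$ and $v>0$, let
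\[M_x(v)=\sum_j\min\left(1,\frac{x_j^2}{v^2}\right).\]
This measures the mass behind which an item of frequency $v$ can hide. A \emph{scale} is a power of two in $[1,W]$, so there are at most $L$ scales.

\begin{definition}[Skeleton and extension]
A \emph{skeleton} is a vector $r=(r_1,\ldots,r_s)$ of positive integers. Its indices are called \emph{slots}. A \emph{$T$-extension} $\phi$ of $r$ consists of integers $\phi_1,\ldots,\phi_s$ and a multiset of integers in $[W]$, called \emph{extras}, such that:
\begin{enumerate}
\item $r_j\le\phi_j\le(1+\frac1T)r_j$ for every slot $j$;
\item for every scale $v$, at most $M_r(v)/T^3$ extras lie in $[v,2v)$.
\end{enumerate}
Its profile $\prof(\phi)$ consists of the $\phi_j$ and the extras. We call $\phi$ admissible if its profile is.
\end{definition}

\begin{definition}[Resolvable problem]
A \emph{slot answer} is a tuple $(a;j_1,\ldots,j_q)$ with distinct slots $j_1,\ldots,j_q$. It is valid for $\phi$ if $(\prof(\phi),a,\phi_{j_1},\ldots,\phi_{j_q})\in\mathcal{V}$. A problem is \emph{$(T,p)$-resolvable} if for every skeleton $r$ there is a distribution on slot answers that, for each admissible $T$-extension of $r$, gives a valid one with probability at least $p$.
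\end{definition}

These definitions do not mention streams. The next two theorems show that they capture sliding window complexity.

\begin{theorem}
\label{thm:lower}
There is an absolute constant $C$ such that the following holds for $S\ge L$ and $\gamma\in(0,1)$. If a symmetric problem that reports at most $S$ items is solved with probability $p$ by an $S$-bit sliding window algorithm, then it is $(T,p-\gamma)$-resolvable for every integer $T\ge CSL^2/\gamma^2$.
\end{theorem}

\begin{theorem}
\label{thm:upper}
For every integer $T\ge100L$ there is a sliding window sketch of $\poly(T)$ bits from which every $(T,p)$-resolvable problem that reports at most $T$ items can be solved with probability at least $p-\frac6T$. There is also a linear sketch of $f$ with these properties.
\end{theorem}

Theorem~\ref{thm:main} follows by applying Theorem~\ref{thm:lower} with $\gamma/2$ and then Theorem~\ref{thm:upper}, with $T$ a sufficiently large multiple of $SL^2/\gamma^2$.

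Section~\ref{sec:apps} gives two consequences. Corollary~\ref{cor:law} is a zero-one law for estimating an arbitrary symmetric function, and it provides one sketch for all the functions of a given complexity at once. For symmetric functions on sliding windows, this answers the two questions above up to a polynomial. Corollary~\ref{cor:turnstile} concerns Sohler's question on the relations between streaming models~\cite[Problem 20]{Sub}. It shows that, for symmetric problems, the ability to handle expirations implies the ability to handle arbitrary deletions, and not conversely.

Our results are structural. The exponent in Theorem~\ref{thm:upper} is a large absolute constant that we have not optimized, and for norms the bound of~\cite{BWZ21} is much smaller. The sketch and its skeleton are explicit, but we make no claim about the time needed to find a slot answer for a general problem.

\paragraph{Overview of the proof.}
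The main step is Theorem~\ref{thm:lower}. The standard way to hide an item is a reduction from multiparty set disjointness~\cite{AMS99,BJKS04,BBCKY17}. That reduction also changes the frequencies of many other items. A norm tolerates these changes. A general problem does not, since it may have only two admissible profiles.

We cancel the changes exactly. Our stream opens with many blocks, and the window begins inside a random one of them. The content of each block is determined in advance, but a small algorithm knows almost nothing about which part of a typical block came last. We may therefore place in that part a correction that depends on the inputs of \emph{all} the players. The correction restores the prescribed profile, and no player has to simulate it. It also carries the differences $\phi_j-r_j$.

All differences between two extensions have to be hidden in a single instance. Section~\ref{sec:limits} shows that an algorithm may be able to learn one of two features of its window although it can guarantee neither. Finally, the disjointness instances reveal the sizes of the extras that they might hide. We therefore include instances for many candidate extensions, and then use a generalization bound and the minimax theorem.

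\paragraph{Related work.}
The closest results are~\cite{BWZ21} and the zero-one law and universal sketch of Braverman, Ostrovsky and Roytman~\cite{BOR15} for monotone sums. For streams without expiration, Chen, Indyk and Woodruff~\cite{CIW24} estimate symmetric functions through the profile, and Wang~\cite{Wan24} gives a universal sketch for a broad class of sums. Li, Nguyen and Woodruff~\cite{LNW14} convert turnstile algorithms into linear sketches, but their sketch depends on the algorithm. Theorem~\ref{thm:main} is similar in spirit to Valiant's canonical tester~\cite{Val11} for symmetric properties of distributions, which assumes continuity.

We use several existing ideas. Estimating level sets by subsampling is due to Indyk and Woodruff~\cite{IW05}. The function $M_x$ combines the two conditions that define an important level in~\cite{BBCKY17}. Hiding information in the position of the window boundary goes back to~\cite{DGIM02}, and we analyze it by the usual information argument for the Index problem.

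\subsection{Preliminaries}
For all $u,v>0$, a termwise comparison gives
\begin{equation}
\label{eq:M}
M_x(u)\min\left(1,\frac{u^2}{v^2}\right)\le M_x(v).
\end{equation}
Also, at most $M_x(v)$ entries of $x$ are $v$ or larger. We rely on the following two results.

\begin{theorem}[Heavy hitters on sliding windows]
\label{thm:hh}
\cite[Theorem 1.5]{BWZ21}
Let $\nu\in(0,\frac14)$ and $\eta\in(0,1)$. On streams of length $\poly(n)$, a sliding window algorithm with $O(\nu^{-3}\eta^{-2}\log^3n)$ bits outputs, with probability $1-1/\poly(n)$, a list that contains every $i$ with $f_i\ge\eta\|f\|_2$, and a $(1+\nu)$-approximation to the frequency of every listed item.
\end{theorem}

In \emph{$k$-party disjointness} on $[N]$, each of $k\ge2$ players holds a subset of $[N]$. Either the sets are pairwise disjoint, or the instance is \emph{intersecting}: one element lies in all the sets, which are otherwise pairwise disjoint. The players must decide which case holds. They share random coins and communicate on a blackboard.

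\begin{theorem}[Multiparty disjointness]
\label{thm:disj}
\cite{Gro09,Jay09}
Solving $k$-party disjointness on $[N]$ with sufficiently small constant error requires $\Omega(N/k)$ bits of communication.
\end{theorem}

We use them in the forms below, which are derived in Appendix~\ref{app:tools}.

\begin{lemma}[Heavy hitters of a substream]
\label{lem:hh}
Let $g$ be the restriction of $f$ to a given set of items, and let $\nu,\beta\in(0,\frac14)$. There is a sliding window algorithm \HH{} with $\poly(\frac1\nu,L,\log\frac1\beta)$ bits that does the following except with probability $\beta$. It reports every $i$ with $g_i\ge\frac12\|g\|_2>0$, and gives every reported $i$ an estimate with $\widehat g_i\le g_i\le(1+\nu)\widehat g_i$. A linear sketch of this size has the same guarantee.
\end{lemma}

\begin{lemma}[Disjointness with small advantage]
\label{lem:disj}
There is an absolute constant $c_0>0$ such that for all $N$, $k\ge2$ and $\theta\in(0,1)$ the following holds. There are distributions $\mu_0$ on disjoint instances and $\mu_1$ on intersecting instances under which the acceptance probabilities of any protocol with at most $c_0\theta^2N/k$ bits differ by at most $\theta$.
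\end{lemma}

\section{What a Sliding Window Algorithm Can Distinguish}
\label{sec:lower}
In this section we prove Theorem~\ref{thm:lower}. Let $\A$ be the given algorithm and $\omega$ its random string. We may assume that $\A$ never reports more than $S$ items. Fix a skeleton $r$ that has an admissible $T$-extension, so that $2s\le n$ and $\sum_jr_j\le W$. Set
\[B=J=\left\lceil\frac{9S}{\gamma^2}\right\rceil,\qquad\theta=\frac{\gamma}{3L},\qquad\sigma_j=\left\lfloor\frac{r_j}{T}\right\rfloor,\qquad\eta_j=\left\lceil\frac{r_j}{2}\right\rceil.\]
Here $B$ is the number of blocks and $J$ is the number of candidate extensions. For large $C$ we have $B\le T/2$. The integer $B\sigma_j$ is then at most $\lfloor r_j/2\rfloor$, and so
\begin{equation}
\label{eq:budget}
B\sigma_j+\eta_j\le r_j.
\end{equation}

\subsection{The Hard Streams}
Let $k_v=\lfloor M_r(v)/T^3\rfloor$, and let $V$ be the set of scales with $k_v\ge1$. Extras occur only at these scales. We first reserve the slots that will hide them.

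\begin{lemma}[Arrays of slots]
\label{lem:arrays}
There are positive integers $N_v,t_v$ for $v\in V$, and pairwise disjoint $N_v\times k_v$ arrays of distinct slots $I_{b,c,v}$ for $(b,c,v)\in[B]\times[J]\times V$, such that:
\begin{enumerate}
\item $t_v\eta_j\ge2v$ for every slot $j$ of $I_{b,c,v}$;
\item $3S(t_v+1)\le c_0\theta^2N_v/(t_v+1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a scale $u$, let class $u$ consist of the slots with $r_j\in[u,2u)$, and let $n_u$ be its size. Since $M_r(v)\le\sum_un_u\min(1,4u^2/v^2)$, each $v\in V$ has a scale $u=u(v)$ with
\[n_u\min\left(1,\frac{4u^2}{v^2}\right)\ge\frac{M_r(v)}{L}\ge\frac{k_vT^3}{L}.\]
Put $t_v=\lceil4v/u\rceil$ and $N_v=\lfloor n_u/(BJLk_v)\rfloor$, and fill the arrays of scale $v$ from class $u$. There are at most $BJL$ arrays, and each takes at most a $1/(BJL)$ fraction of its class. Hence they can be chosen disjoint. The first claim holds because $\eta_j\ge u/2$.

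Next, $t_v+1\le10\max(1,\frac{v}{2u})$, so $n_u\ge k_vT^3(t_v+1)^2/(100L)$. Therefore
\[N_v\ge\left\lfloor\frac{T^3(t_v+1)^2}{100BJL^2}\right\rfloor.\]
We have $T^3\ge C^3S^3L^6/\gamma^6$, whereas $BJL^2\cdot S/\theta^2=O(S^3L^4/\gamma^6)$. The second claim follows for large $C$.
\end{proof}

Let $I_b$ be the set of slots in the arrays with first index $b$. Let $\mu_0^v,\mu_1^v$ be the distributions of Lemma~\ref{lem:disj} for $t_v+1$ players on $[N_v]$ and advantage $\theta$. None of these objects depends on an extension.

Now fix admissible $T$-extensions $\phi^1,\ldots,\phi^J$ of $r$. List the extras of $\phi^c$ in $[v,2v)$ as $e^{c,v}_1,\ldots,e^{c,v}_{k_v}$, padding with zeros. Split each one as evenly as possible into nonnegative integers,
\[e^{c,v}_l=x^{c,v}_{1,l}+\cdots+x^{c,v}_{t_v,l}.\]
By Lemma~\ref{lem:arrays}, each part is at most $\eta_j$ for every slot $j$ in an array of scale $v$.

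\paragraph{Instances.}
Independently for each $b\in[B]$, draw $c_b\in[J]$ uniformly. Given $c_b$, draw an independent disjointness instance for each array $I_{b,c,v}$, from $\mu_1^v$ if $c=c_b$ and from $\mu_0^v$ otherwise. We view its sets $Y_0,Y_1,\ldots,Y_{t_v}$ as sets of rows of the array. Let $Z$ denote the sets $Y_0$ of all arrays. Let $U_b$ denote $c_b$ together with the remaining sets of the arrays with first index $b$. Conditioned on $Z$, the variables $U_1,\ldots,U_B$ are independent.

\paragraph{Labels.}
Each slot $j$ owns the two items $j$ and $s+j$. Its \emph{label} is $\lambda(j)=s+j$ if $j$ belongs to an array and its row lies in that array's $Y_0$. Otherwise $\lambda(j)=j$. Thus $\lambda$ is injective and is determined by $Z$.

\paragraph{Noise.}
The \emph{noise} of $I_{b,c,v}$ is the following sequence of updates. For $i=1,\ldots,t_v$ in turn, take every slot $j$ whose row lies in $Y_i$, and insert $x^{c,v}_{i,l}$ copies of the item $j$, where $l$ is the column of $j$.

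Let $y_j$ be the number of copies of $\lambda(j)$ in the noise of the array containing $j$, and let $y_j=0$ if there is no such array. If the row of $j$ is in $Y_0$, then $y_j=0$. If it is not, then it lies in at most one $Y_i$. In all cases $0\le y_j\le\eta_j$.

\paragraph{The first phase.}
Define
\[w^b_j=\sigma_j+\eta_j\mathbf{1}[j\in I_b],\qquad X^b_j=(\phi^{c_b}_j-r_j)+(\eta_j-y_j)\mathbf{1}[j\in I_b],\]
so that $0\le X^b_j\le w^b_j$. Block $b$ consists of a \emph{prefix} with $w^b_j-X^b_j$ copies of $\lambda(j)$ for every $j$, followed by a \emph{suffix} with $X^b_j$ copies of $\lambda(j)$ for every $j$. Within each part, updates are ordered by slot. The first phase is the concatenation of blocks $1,\ldots,B$. Its length is not random, and it is at most $W$ by \eqref{eq:budget}.

\paragraph{The second phase.}
For $b\in[B]$, the stream $\Sigma_b$ consists of the first phase and then a second phase. The second phase starts with the \emph{completion}, which has
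\[r_j-\eta_j\mathbf{1}[j\in I_b]-\sum_{b'>b}w^{b'}_j\]
copies of $\lambda(j)$ for every $j$. This number is nonnegative by \eqref{eq:budget}. The completion is followed by the noise of all arrays $I_{b,c,v}$ with $(c,v)\in[J]\times V$, in a fixed order. Given the disjointness instances, the second phase does not depend on $c_b$.

For a given $b$, call the item $j\le s$ \emph{flagged} if the slot $j$ lies in the common row of an intersecting instance on an array with first index $b$.

\begin{lemma}[The window has the exact profile]
\label{lem:window}
The last $W$ updates of $\Sigma_b$ are those that follow the prefix of block $b$. Their profile is $\prof(\phi^{c_b})$. Among them, $\lambda(j)$ occurs $\phi^{c_b}_j$ times, and every item that is not a label is flagged.
\end{lemma}
\begin{proof}
After the prefix of block $b$, the number of copies of $\lambda(j)$ is
\[X^b_j+\sum_{b'>b}w^{b'}_j+\Big(r_j-\eta_j\mathbf{1}[j\in I_b]-\sum_{b'>b}w^{b'}_j\Big)+y_j\mathbf{1}[j\in I_b]=\phi^{c_b}_j.\]
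An item that is not a label can occur only in the noise, as an item $j$ whose row lies both in $Y_0$ and in some other $Y_i$. Such a row is the common row of an intersecting instance. There is exactly one in each array $I_{b,c_b,v}$ and none in the other arrays with first index $b$. The item in its column $l$ occurs $\sum_ix^{c_b,v}_{i,l}=e^{c_b,v}_l$ times. So these items supply exactly the extras of $\phi^{c_b}$. The resulting profile is admissible, and hence sums to $W$.
\end{proof}

\subsection{Removing the Dependence on the Extension}
If the items reported by $\A$ are distinct labels, replacing each $\lambda(j)$ by $j$ gives a slot answer, which we call the \emph{translated output}. Otherwise the translated output is a failure symbol, valid for no extension. Let $\E_c$ be the event that the translated output is valid for $\phi^c$ or that $\A$ reports a flagged item.

Choose $b\in[B]$ uniformly and independently of everything else, and run $\A$ on $\Sigma_b$. By Lemma~\ref{lem:window} and the correctness of $\A$,
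\begin{equation}
\label{eq:real}
\Pr[\E_{c_b}]\ge p.
\end{equation}

Let $m$ be the memory of $\A$ after the first phase, and let $\kappa(Z,\omega)$ be its conditional distribution given $Z$ and $\omega$. For values of $Z$ of probability zero, define $\kappa$ arbitrarily. For $b\in[B]$ and $\Gamma\subseteq[J]\times V$, the experiment $\Run(b,\Gamma)$ is as follows.
\begin{enumerate}
\item Draw the instances on the arrays $I_{b,c,v}$ independently, from $\mu_1^v$ if $(c,v)\in\Gamma$ and from $\mu_0^v$ otherwise. Draw $\omega$ and the instances with first index other than $b$ as before.
\item Draw a memory state $m'$ from $\kappa(Z,\omega)$, using fresh randomness.
\item Start $\A$ in state $m'$ at the time when the first phase ends, and feed it the second phase of $\Sigma_b$.
\end{enumerate}
We only use sets $\Gamma\subseteq\{c\}\times V$. For these, the second phase has at most $r_j$ copies of each label $\lambda(j)$, and its other items supply some of the extras of $\phi^c$. So the experiment ends by time $2W$.

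\begin{lemma}[The correction is invisible]
\label{lem:erase}
\[\frac1{BJ}\sum_{b,c}\Pr_{\Run(b,\{c\}\times V)}[\E_c]\ge p-\frac\gamma3.\]
\end{lemma}
\begin{proof}
Since $U_1,\ldots,U_B$ are independent given $(Z,\omega)$,
\[\sum_{b=1}^BI(m;U_b\mid Z,\omega)\le I(m;U_1,\ldots,U_B\mid Z,\omega)\le S.\]
Let $m'$ be drawn afresh from $\kappa(Z,\omega)$, and let $b$ be uniform. By Pinsker's and Jensen's inequalities, the tuples $(b,\omega,Z,U_b,m)$ and $(b,\omega,Z,U_b,m')$ have total variation distance at most $\sqrt{S/B}\le\gamma/3$. The tuple determines the second phase, the output and the event $\E_{c_b}$. With $m'$ in place of $m$, and conditioned on $b$ and on $c_b=c$, the experiment is $\Run(b,\{c\}\times V)$. Now apply \eqref{eq:real}.
\end{proof}

The state $m'$ can be generated from $Z$ and $\omega$ alone. This is what makes a communication protocol possible.

\begin{lemma}[The extras are invisible]
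\label{lem:hybrid}
For all $b$ and $c$, the translated output of $\Run(b,\emptyset)$ is valid for $\phi^c$ with probability at least $\Pr_{\Run(b,\{c\}\times V)}[\E_c]-\frac\gamma3$.
\end{lemma}
\begin{proof}
Let $(c,v)\in\Gamma\subseteq\{c\}\times V$. We claim that removing $(c,v)$ from $\Gamma$ changes $\Pr_{\Run(b,\Gamma)}[\E_c]$ by at most $\theta$. Give the sets $Y_0,\ldots,Y_{t_v}$ of the array $I_{b,c,v}$ to players $0,\ldots,t_v$. All other instances, and $\omega$, are drawn from the public coins.

Player $0$ knows $Z$ and hence $\lambda$. She draws $m'$ and feeds $\A$ the completion and the noise of the arrays that precede $I_{b,c,v}$. Each player $i=1,\ldots,t_v$ in turn feeds it the part of the noise that comes from $Y_i$. The last player also feeds it the noise of the remaining arrays. After their turn, each player writes the memory and the time on the blackboard, which takes at most $S+L\le2S$ bits.

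Everyone now knows the output. For each reported item, player $1$ writes one bit saying whether it is an item $j\le s$ whose slot lies in a row of $I_{b,c,v}$ that belongs to $Y_1$. A row is common to all the sets exactly when it lies in $Y_0\cap Y_1$. So player $0$ can tell which reported items are flagged. She can also translate the output. She writes one bit saying whether $\E_c$ holds.

The communication is at most $2S(t_v+1)+S+1\le3S(t_v+1)$. Under $\mu_1^v$ the protocol simulates $\Run(b,\Gamma)$, and under $\mu_0^v$ it simulates $\Run(b,\Gamma\setminus\{(c,v)\})$. Lemmas~\ref{lem:disj} and~\ref{lem:arrays} give the claim.

Removing the at most $L$ elements of $\{c\}\times V$ one at a time loses at most $L\theta=\gamma/3$. In $\Run(b,\emptyset)$ no item is flagged, so $\E_c$ is the event that the translated output is valid for $\phi^c$.
\end{proof}

We now have one experiment that does well on $J$ extensions on average. It remains to pass to all extensions.

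\begin{proofof}{Theorem~\ref{thm:lower}}
Let $\pi$ be any distribution on the admissible $T$-extensions of $r$, and draw $\phi^1,\ldots,\phi^J$ independently from $\pi$. For a slot answer or failure symbol $z$, let $P(z)$ be the probability that $z$ is valid for an extension drawn from $\pi$. Let $\widehat P(z)$ be the fraction of $c\in[J]$ such that $z$ is valid for $\phi^c$. Let $z^*$ be the translated output of $\Run(b,\emptyset)$ for uniform $b$. Lemmas~\ref{lem:erase} and~\ref{lem:hybrid} give
\[\mathbb{E}\big[\widehat P(z^*)\big]\ge p-\frac{2\gamma}3.\]

In this experiment, $(\omega,Z)$ is independent of $\phi^1,\ldots,\phi^J$. Given $(\omega,Z)$, the value $z^*$ is determined by the final memory and the final time. Hence it lies in a set $K$ of size at most $2^S\cdot2W\le4^S$ that does not depend on the sampled extensions. Hoeffding's maximal inequality gives
\[\mathbb{E}\Big[\max_{z\in K}\big(\widehat P(z)-P(z)\big)\Big]\le\sqrt{\frac{\ln4^S}{2J}}\le\frac\gamma3.\]
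So some $z$ has $P(z)\ge p-\gamma$.

This holds for every $\pi$. There are finitely many admissible extensions, and hence finitely many patterns of validity among slot answers. By the minimax theorem, some distribution on slot answers is valid with probability at least $p-\gamma$ for each admissible $T$-extension of $r$.
\end{proofof}

\section{Recovering a Skeleton from Heavy Hitters}
\label{sec:upper}
In this section we prove Theorem~\ref{thm:upper}. Fix $T\ge100L$ and set
\[\alpha=1+\frac1T,\quad H=2TL,\quad\tau=T^{-5},\quad\delta=T^{-10},\quad\nu=T^{-14},\quad R=T^{41},\quad\beta=T^{-44}.\]
A \emph{rate} is a power of two in $[\frac{\delta}{4n},1]$. There are at most $T$ rates. A \emph{trial} of rate $\rho$ samples each item of $[n]$ with probability $\rho$, using a pairwise independent hash function, and runs \HH{} with parameters $\nu,\beta$ on the sampled items. The sketch is a collection of independent trials.

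At query time we draw a shift $\zeta\in[0,1)$ uniformly and define thresholds $v_h=\alpha^{h-\zeta}$ for $0\le h\le H$. Since $\ln\alpha\ge\frac1{2T}$, we have $v_0\le1$ and $v_H>W$. For $h<H$, \emph{level} $h$ is the set
\[A_h=\{i:v_h\le f_i<v_{h+1}\}.\]
Write $b_h=|A_h|$ and $M_h=M_f(v_h)$, so that $b_h\le M_h\le n$. A trial \emph{returns $i$ at level $h$} if $i$ is the reported item with the largest estimate, ties broken arbitrarily, and this estimate satisfies $v_h\le\widehat f_i$ and $(1+\nu)\widehat f_i<v_{h+1}$. The full procedure is Algorithm~\ref{alg:main}.

\begin{algorithm}[!htb]
\caption{Universal sketch for symmetric problems}
\label{alg:main}
\begin{algorithmic}[1]
\Require{A stream, a window length $W$, a parameter $T$ and, at query time, a $(T,p)$-resolvable problem}
\Ensure{An output that is valid with probability at least $p-\frac6T$}
\State{During the stream, run $R$ \emph{counting} trials and $R$ \emph{naming} trials of each rate.}
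\State{At query time, draw $\zeta$.}
\State{$\widehat\pi(\rho,h)\gets$ the fraction of counting trials of rate $\rho$ that return an item at level $h$}
\State{$\widehat b_h\gets\max\left(0,\max_\rho\left\lceil(\widehat\pi(\rho,h)-\delta^2)/\rho\right\rceil\right)$}
\State{$\widehat M(v)\gets\sum_h\widehat b_h\min(1,v_h^2/v^2)$}
\State{\emph{Keep} level $h$ if $\widehat b_h>0$ and $\widehat b_h\ge\tau\widehat M(v_h)$.}
\State{$r\gets$ the skeleton with $\widehat b_h$ slots of value $\lceil v_h\rceil$ for each kept level $h$}
\State{Draw a slot answer $(a;j_1,\ldots,j_q)$ from the problem's distribution for $r$.}
\For{$k=1,\ldots,q$}
\State{Let $h$ be the level of $j_k$, and $\rho_h$ the power of two in $\big(\delta/(4\widehat M(v_h)),\,\delta/(2\widehat M(v_h))\big]$.}
\State{Read unused naming trials of rate $\rho_h$ until one returns $i_k\notin\{i_1,\ldots,i_{k-1}\}$ at level $h$.}
\EndFor
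\State{\Return $(a;i_1,\ldots,i_q)$, or fail if the trials ran out}
\end{algorithmic}
\end{algorithm}

In the analysis we pretend that a trial returns nothing when its instance of \HH{} fails. This changes the execution with probability at most $2RT\beta\le\frac1T$. Under this convention, only items of $A_h$ are returned at level $h$, and a trial of rate $\rho$ returns any given item with probability at most $\rho$. For fixed $\zeta$, let $\pi(\rho,h)$ be the probability that such a trial returns an item at level $h$. Then $\pi(\rho,h)\le\rho b_h$. We first show that this is nearly tight at low rates.

\begin{lemma}[Yield of a trial]
\label{lem:yield}
With probability at least $1-\frac1T$ over $\zeta$, every nonempty level $h$ and every rate $\rho\le\delta/M_h$ satisfy $\pi(\rho,h)\ge\rho(b_h-6\delta M_h)$.
\end{lemma}
\begin{proof}
Call an item $i$ in the support of $f$ \emph{unsafe} if a threshold lies in $[\frac{f_i}{1+\nu},(1+\nu)f_i]$. This has probability at most $2\ln(1+\nu)/\ln\alpha\le4\nu T$. By Markov's inequality, except with probability $L/T^2\le\frac1T$, for every scale $v$ at most $4\nu T^3M_f(v)$ items with $f_i\ge v$ are unsafe.

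For a nonempty level $h$, take the scale with $v\le\lceil v_h\rceil<2v$. Every item of $A_h$ has frequency at least $v$, and $M_f(v)\le4M_h$ by \eqref{eq:M}. So $A_h$ has at most $16\nu T^3M_h\le\delta M_h$ unsafe items.

Let $i\in A_h$ be safe, and condition on $i$ being sampled. By pairwise independence, the sum of $\min(1,f_{i'}^2/v_h^2)$ over the other sampled items $i'$ has expectation at most $\rho M_h\le\delta$. With probability at least $1-5\delta$, this sum is less than $\frac14$ and \HH{} succeeds. The other sampled items then have $L_2$ norm less than $v_h/2\le f_i/2$. Thus $i$ is reported and has the largest estimate. Since $i$ is safe, it is returned at level $h$. Summing over the safe items and using $b_h\le M_h$ gives
\[\pi(\rho,h)\ge\rho(1-5\delta)(b_h-\delta M_h)\ge\rho(b_h-6\delta M_h).\qedhere\]
\end{proof}

By Hoeffding's inequality, $|\widehat\pi(\rho,h)-\pi(\rho,h)|\le\delta^2$ for all $\rho$ and $h$, except with probability $2TH\exp(-2T)\le\frac1T$. We say that \emph{counting succeeds} if this event and the event of Lemma~\ref{lem:yield} both hold.

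\begin{lemma}[The window extends the skeleton]
\label{lem:skeleton}
Suppose that counting succeeds. Then $b_h-10\delta M_h\le\widehat b_h\le b_h$ for every $h$, and $\frac12M_f\le\widehat M\le M_f$. Moreover, let $\lambda$ be any injective map that sends the slots of each kept level $h$ into $A_h$. Then the values $\phi_j=f_{\lambda(j)}$, with the other nonzero frequencies as extras, form a $T$-extension of $r$.
\end{lemma}
\begin{proof}
We have $(\widehat\pi(\rho,h)-\delta^2)/\rho\le b_h$ for all $\rho$, and $b_h$ is an integer, so $\widehat b_h\le b_h$. If $A_h$ is nonempty, then $1\le M_h\le n$ and there is a rate $\rho\in(\frac{\delta}{2M_h},\frac{\delta}{M_h}]$. This rate gives
\[\widehat b_h\ge b_h-6\delta M_h-\frac{2\delta^2}{\rho}\ge b_h-10\delta M_h.\]
The bound $\widehat M\le M_f$ is now immediate. In the other direction, \eqref{eq:M} gives
\begin{equation}
\label{eq:compare}
M_f(v)\le\alpha^2\sum_hb_h\min\left(1,\frac{v_h^2}{v^2}\right)\le\alpha^2\left(\widehat M(v)+10\delta HM_f(v)\right).
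\end{equation}
Since $\alpha^2\le1.1$ and $H\le T^2$, it follows that $M_f\le2\widehat M$.

Every $i\in A_h$ has $\lceil v_h\rceil\le f_i\le\alpha\lceil v_h\rceil$. This is the first condition on an extension.

A kept level contributes at most $10\delta M_h$ extras, and any other level contributes at most $(\tau+10\delta)M_h$. Both numbers are at most $2\tau M_h$. Repeating \eqref{eq:compare} with $M_r$ in place of $\widehat M$ and $2\tau$ in place of $10\delta$ gives $M_f\le2M_r$. For a scale $v$, at most $2T$ of the intervals $[v_h,v_{h+1})$ meet $[v,2v)$. Each of them has $v_h\ge v/\alpha$, and so $M_h\le\alpha^2M_f(v)\le3M_r(v)$. The number of extras in $[v,2v)$ is therefore at most $12\tau TM_r(v)\le M_r(v)/T^3$.
\end{proof}

When counting succeeds, fix a subset $A'_h\subseteq A_h$ of size $\widehat b_h$ for every kept level. Let $\lambda$ map the slots of level $h$ to $A'_h$ by a uniformly random bijection, independently for each $h$ and independently of the slot answer. The algorithm does not know $\lambda$, but it can imitate a few of its values.

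\begin{lemma}[Naming the slots]
\label{lem:naming}
Fix $\zeta$ and the counting trials so that counting succeeds, and fix distinct slots $j_1,\ldots,j_q$ with $q\le T$. Then $(i_1,\ldots,i_q)$ is within total variation distance $\frac3T$ of $(\lambda(j_1),\ldots,\lambda(j_q))$.
\end{lemma}
\begin{proof}
Let $\xi=20\delta/\tau=20T^{-5}$. A kept level has $b_h\ge\widehat b_h\ge\tau M_h/2$, so $10\delta M_h\le\xi b_h$. Also $\frac{\delta}{4M_h}<\rho_h\le\frac{\delta}{M_h}$, so $\rho_h$ is a rate. By Lemma~\ref{lem:yield},
\[\pi(\rho_h,h)\ge(1-\xi)\rho_hb_h\ge\frac{\delta\tau}{16}.\]
By a \emph{draw} we mean reading unused trials of rate $\rho_h$ until one returns some item at level $h$. Suppose for now that the supply of trials is unlimited. Whatever happened earlier, a draw yields each item of $A_h$ with probability at most $\frac{1}{(1-\xi)b_h}$. Its distribution is thus within $\xi$ of uniform on $A_h$. Since $|A'_h|\ge(1-\xi)b_h$, it is within $2\xi$ of uniform on $A'_h$.

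If the draws were exactly uniform on the sets $A'_h$, the algorithm would sample without replacement, and its output would have the distribution of $(\lambda(j_1),\ldots,\lambda(j_q))$. In this ideal process, suppose that $k$ items of level $h$ have been named and another is needed. Then $|A'_h|\ge k+1$, so a draw is new with probability at least $\frac1{k+1}\ge\frac1T$. The expected number of draws is at most $T^2$, and it exceeds $T^3$ with probability at most $\frac1T$.

The first $T^3$ real and ideal draws can be coupled to agree except with probability $2\xi T^3\le\frac1T$. These real draws read at most $16T^3/(\delta\tau)=16T^{18}$ trials in expectation. So they read more than $R$ with probability at most $\frac1T$.
\end{proof}

\begin{proofof}{Theorem~\ref{thm:upper}}
Algorithm~\ref{alg:main} stores at most $2RT$ hash functions and instances of \HH{}, which take $\poly(T)$ bits by Lemma~\ref{lem:hh}.

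Counting succeeds except with probability $\frac2T$. Suppose that it does. For every value of $\lambda$, Lemma~\ref{lem:skeleton} gives a $T$-extension of $r$ whose profile is the admissible profile $\prof(f)$. The slot answer is independent of $\lambda$, so $(a;\lambda(j_1),\ldots,\lambda(j_q))$ is valid for $f$ with probability at least $p$. Valid answers have $q\le T$, so by Lemma~\ref{lem:naming} the actual output loses at most $\frac3T$. Failures of \HH{} account for a further $\frac1T$.

Restricting $f$ to a sample is a linear map. Hence the whole sketch is linear if we use the linear version of Lemma~\ref{lem:hh}.
\end{proofof}

\section{Applications}
\label{sec:apps}
\paragraph{A zero-one law for all symmetric functions.}
An \emph{estimation problem} is a symmetric problem that reports no items and in which the valid answers for each admissible profile form a nonempty real interval. This includes additive and multiplicative approximation of any symmetric function, as well as promise decision problems.

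\begin{definition}[Resolution]
Two admissible profiles are \emph{$T$-confusable} if they are the profiles of two $T$-extensions of one skeleton. The \emph{resolution} $\res(\Pi)$ of an estimation problem is the least positive integer $T$ such that any two $T$-confusable profiles have a common valid answer.
\end{definition}

\begin{corollary}
\label{cor:law}
Let $S^*$ be the least space in which the estimation problem $\Pi$ can be solved on sliding windows with probability $\frac23$. Then
\[\Omega\left(\frac{\res(\Pi)}{L^2}\right)\le S^*+L\le\poly(\res(\Pi),L).\]
In particular, a family of estimation problems can be solved in space polylogarithmic in $nW$ if and only if its resolution is polylogarithmic in $nW$. Moreover, with probability $1-1/\poly(nW)$, one sketch of $\poly(T,L)$ bits answers all estimation problems of resolution at most $T$ simultaneously.
\end{corollary}
\begin{proof}
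Apply Theorem~\ref{thm:lower} with $S=S^*+L$ and $\gamma=\frac1{10}$. For some $T=O(SL^2)$, each skeleton has a random answer that is valid for each admissible $T$-extension with probability greater than $\frac12$. Any two of these extensions therefore share a valid answer. This proves the lower bound.

Conversely, let $T\ge\max(\res(\Pi),100L)$. A $T$-extension is also a $\res(\Pi)$-extension. So the intervals of the finitely many admissible $T$-extensions of a skeleton intersect pairwise, and hence have a common point. Output such a point for the skeleton found by Algorithm~\ref{alg:main}. By Lemma~\ref{lem:skeleton}, it is valid whenever counting succeeds and no trial fails. This event has probability at least $1-\frac3T$ and does not depend on $\Pi$. Finally, take the median over $O(L)$ independent sketches.
\end{proof}

The corollary applies, for instance, to $\sum_iG(f_i)$ for every function $G$, whether or not it is monotone, nonnegative or nearly periodic.

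\paragraph{Sliding windows and deletions.}
In a turnstile stream, $f$ is built by arbitrary insertions and deletions. We require only that the final vector be nonnegative and have an admissible profile.

\begin{corollary}
\label{cor:turnstile}
Let $S\ge L$, and suppose that a symmetric problem reporting at most $S$ items is solved with probability $p$ by an $S$-bit sliding window algorithm. Then a linear sketch of $\poly(S,\frac1\gamma)$ bits solves it on turnstile streams with probability $p-\gamma$. On the other hand, for even $W$ and $n=2W$, some symmetric problem takes $O(L)$ bits on turnstile streams but $\Omega(W^{1/3}/L^2)$ bits on sliding windows.
\end{corollary}
\begin{proof}
The first claim follows from Theorem~\ref{thm:lower} and the linear version of Theorem~\ref{thm:upper}. For the second, consider distinguishing the profiles $(2,\ldots,2)$ and $(2,\ldots,2,1,1)$. A linear fingerprint of $f\bmod2$ does this with $O(L)$ bits. Let $r$ consist of $\frac W2-1$ entries equal to $2$, so that $M_r(1)=M_r(2)=\frac W2-1$. Both profiles arise from $T$-extensions of $r$ whenever $2T^3\le\frac W2-1$. Now apply Corollary~\ref{cor:law}.
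\end{proof}

\subsection{Limits of Universality}
\label{sec:limits}
A symmetric problem ignores both the names of the items and their order in the window. Theorem~\ref{thm:main} needs both assumptions. Recall that in the Index problem a sender holds $N$ bits and a receiver must recover one of them, whose position the sender does not know. This requires a message of $\Omega(N)$ bits~\cite{KNR99}.

\begin{lemma}
Let $n\ge2W$. If problems may depend on the names of the items, or on their order in the window, then there is a family of problems, each solvable with $O(L)$ bits, for which a universal sketch needs $\Omega(W)$ bits.
\end{lemma}
\begin{proof}
With names, problem $k$ asks whether the item $k$ is in the window. It is solved by storing the age of the last copy of $k$. A universal sketch solves Index on $W-1$ bits: insert each $k<W$ whose bit is one, and fill the window with copies of the item $W$.

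With order, promise that the window reads $z,u_1,\ldots,u_{W-3},x,y$, where $x,y,z$ are distinct and each $u_k\in\{x,y\}$. Problem $k$ asks whether $u_k=y$, and it is invariant under renaming. To solve it, keep the three most recently seen distinct items. For each of them, keep the age of its last copy and the update that came $k$ steps after that copy, if there has been one. At the end, $z$ is the third of these items. A universal sketch solves Index on $W-3$ bits.
\end{proof}

We close with the example mentioned in the overview. Suppose that every update is colored red or blue, and that exactly one item has red updates in the window. Finding its number of red updates is the exact counting problem of~\cite{DGIM02}. Deciding whether it has a blue update contains the Index problem, since the blue updates may all come first. Each task is hard, yet $O(L)$ bits always suffice to complete one of them.

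To see this, follow the item of the latest red update. Record when its current run in the sequence of red updates began, the length of that run, and its last blue update since then. If the run began inside the window, its length is the exact red count. If it began earlier, every blue update to the item in the window has been observed. Thus hardness results for separate features of a window cannot in general be combined. For the uncolored model, Section~\ref{sec:lower} avoids this difficulty by hiding the differences $\phi_j-r_j$ and the extras in the same stream.

\begin{thebibliography}{BBCKY17}

\bibitem[AMS99]{AMS99}
N. Alon, Y. Matias, and M. Szegedy.
The space complexity of approximating the frequency moments.
\emph{J. Comput. Syst. Sci.}, 58(1), 1999.

\bibitem[BBCKY17]{BBCKY17}
J. B{\l}asiok, V. Braverman, S. R. Chestnut, R. Krauthgamer, and L. F. Yang.
Streaming symmetric norms via measure concentration.
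In \emph{STOC}, 2017. arXiv:1511.01111.

\bibitem[BCWY16]{BCWY16}
V. Braverman, S. R. Chestnut, D. P. Woodruff, and L. F. Yang.
Streaming space complexity of nearly all functions of one variable on frequency vectors.
In \emph{PODS}, 2016. arXiv:1601.07473.

\bibitem[BJKS04]{BJKS04}
Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar.
An information statistics approach to data stream and communication complexity.
\emph{J. Comput. Syst. Sci.}, 68(4), 2004.

\bibitem[BO10]{BO10}
V. Braverman and R. Ostrovsky.
Zero-one frequency laws.
In \emph{STOC}, 2010.

\bibitem[BOR15]{BOR15}
V. Braverman, R. Ostrovsky, and A. Roytman.
Zero-one laws for sliding windows and universal sketches.
In \emph{APPROX/RANDOM}, 2015. Preliminary version: Universal streaming, arXiv:1408.2604.

\bibitem[BWZ21]{BWZ21}
V. Braverman, V. Wei, and S. Zhou.
Symmetric norm estimation and regression on sliding windows.
arXiv:2109.01635, 2021.

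\bibitem[CCF04]{CCF04}
M. Charikar, K. Chen, and M. Farach-Colton.
Finding frequent items in data streams.
\emph{Theor. Comput. Sci.}, 312(1), 2004.

\bibitem[CIW24]{CIW24}
J. Y. Chen, P. Indyk, and D. P. Woodruff.
Space-optimal profile estimation in data streams with applications to symmetric functions.
In \emph{ITCS}, 2024. arXiv:2311.17868.

\bibitem[DGIM02]{DGIM02}
M. Datar, A. Gionis, P. Indyk, and R. Motwani.
Maintaining stream statistics over sliding windows.
\emph{SIAM J. Comput.}, 31(6), 2002.

\bibitem[Gro09]{Gro09}
A. Gronemeier.
Asymptotically optimal lower bounds on the NIH-multi-party information complexity of the AND-function and disjointness.
In \emph{STACS}, 2009.

\bibitem[IW05]{IW05}
P. Indyk and D. P. Woodruff.
Optimal approximations of the frequency moments of data streams.
In \emph{STOC}, 2005.

\bibitem[Jay09]{Jay09}
T. S. Jayram.
Hellinger strikes back: A note on the multi-party information complexity of AND.
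In \emph{APPROX/RANDOM}, 2009.

\bibitem[KNR99]{KNR99}
I. Kremer, N. Nisan, and D. Ron.
On randomized one-round communication complexity.
\emph{Comput. Complexity}, 8(1), 1999.

\bibitem[LNW14]{LNW14}
Y. Li, H. L. Nguyen, and D. P. Woodruff.
Turnstile streaming algorithms might as well be linear sketches.
In \emph{STOC}, 2014.

\bibitem[Sub]{Sub}
List of open problems in sublinear algorithms. Problem 20 (C. Sohler) and Problem 30 (J. Nelson).
\url{https://sublinear.info}.

\bibitem[Val11]{Val11}
P. Valiant.
Testing symmetric properties of distributions.
\emph{SIAM J. Comput.}, 40(6), 2011.

\bibitem[Wan24]{Wan24}
D. Wang.
Harmonic decomposition in data sketches.
arXiv:2403.15366, 2024.

\end{thebibliography}

\appendix
\section{Proofs of Lemma~\ref{lem:hh} and Lemma~\ref{lem:disj}}
\label{app:tools}

\begin{proofof}{Lemma~\ref{lem:hh}}
A substream has a varying number of active updates, so we pad it. Let $\Lambda=4W$. Replace each update to a selected item by $\Lambda$ copies of it. Replace each other update by the next $\Lambda$ items in a cyclic list of $\Lambda W$ dummy items. On the last $\Lambda W$ updates, the real items have frequency vector $\Lambda g$, and the dummy items have $L_2$ norm at most $\sqrt{\Lambda W}=\Lambda/2$. Hence every $i$ with $g_i\ge\frac12\|g\|_2>0$ is a $\frac14$-heavy hitter of the padded window.

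Apply Theorem~\ref{thm:hh} with $\eta=\frac14$ and accuracy $\nu/10$. Discard the dummy items and divide the estimates by $\Lambda(1+\nu/10)$. Starting a new copy every $W$ original updates, and keeping the latest two, bounds the length of each padded stream by $2\Lambda W$. Enlarging the universe with unused items to size $\poly(n,W,\frac1\beta)$ brings the failure probability below $\beta$.

For the linear version, CountSketch~\cite{CCF04} gives estimates $\widetilde g_i$ of all coordinates with additive error $\frac{\nu}{40}\|g\|_2$. The sketch of~\cite{AMS99} gives $F\in[0.9\|g\|_2,1.1\|g\|_2]$. Both fit in the stated space with total failure probability $\beta$. Report $i$ if $\widetilde g_i\ge F/3>0$. Every $i$ with $g_i\ge\frac12\|g\|_2>0$ is reported. Every reported $i$ has $g_i\ge\frac14\|g\|_2$, so its estimate has relative error at most $\nu/10$, and we take $\widehat g_i=\widetilde g_i/(1+\nu/10)$. The final value of each counter lies in $[-W,W]$, so the counters can be stored modulo $2W+1$.
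\end{proofof}

\begin{proofof}{Lemma~\ref{lem:disj}}
Call a protocol \emph{cheap} if it uses at most $c_0\theta^2N/k$ bits. Suppose that for every distribution on instances, some cheap protocol is correct with probability at least $\frac12+\frac\theta4$. By the minimax theorem, a cheap public-coin protocol achieves this on every instance. The majority of $O(\theta^{-2})$ repetitions has small constant error and uses $O(c_0N/k)$ bits. This contradicts Theorem~\ref{thm:disj} if $c_0$ is small enough.

So there is a distribution $\mu$ on which every cheap protocol is correct with probability less than $\frac12+\frac\theta4$. The two constant protocols show that each of the two cases has probability within $\frac\theta4$ of $\frac12$. Let $\mu_0$ and $\mu_1$ be $\mu$ conditioned on the disjoint and the intersecting case. Then $\frac12(\mu_0+\mu_1)$ is within total variation distance $\frac\theta4$ of $\mu$, so a cheap protocol is correct on it with probability at most $\frac12+\frac\theta2$. Equivalently, its acceptance probability under $\mu_1$ exceeds that under $\mu_0$ by at most $\theta$. Negating the output gives the other direction.
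\end{proofof}

\end{document}
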